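# Isometry invariance of the Tukey depth for fuzzy sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey depth for fuzzy sets in $\mathbb R^p$ is known to be a geometric depth for the metrics $\rho_r$, $1<r<\infty$. That notion omits isometry invariance, the first axiom of functional depth, partly because the isometry groups were unknown. We decide this property for all the metrics $\rho_r$ ($1\le r<\infty$) and $d_r$ ($1\le r\le\infty$), in every dimension and with no assumption on the distribution. The depth is invariant under all surjective isometries if and only if the metric is not $\rho_2$. Surjectivity can be dropped, with a target of arbitrary dimension, exactly for $\rho_r$ with $r\ne2$. The domain can moreover be any convex class of fuzzy sets exactly for $\rho_r$ with $r$ not an even integer. For $p\ge2$ we also find all depth-preserving bijections, and the isometry groups of all these metrics except $\rho_2$.

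## 1. Introduction

Tukey [22] proposed measuring the centrality of a point by the least probability of a closed halfspace containing it. Depth functions were later axiomatized by Zuo and Serfling [23] for multivariate data and by Nieto-Reyes and Battey [20] for functional data. Both lists begin with an invariance property: under affine maps in the first case, and under isometries in the second.

González-De La Fuente, Nieto-Reyes and Terán [7] introduced semilinear and geometric depth for fuzzy data, together with a fuzzy Tukey depth $D_{FT}$. Their main result [7, Theorem 6.6] states that $D_{FT}$ is semilinear, and geometric for $\rho_r$ when $1<r<\infty$. Their definitions require affine invariance but not isometry invariance. One reason they give is that the latter could not be verified while the isometry groups remained unknown. Subsequent work treats set-valued data [8], medians [9], other depth functions [10], and semicontinuity and consistency [11]. To our knowledge, the question of isometries has remained open.

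Our objective is to strengthen that theorem by adding isometry invariance wherever it is true. Theorem 3.2 gives the following answers, for every $p\ge1$, to the question of whether all isometries of a given type preserve $D_{FT}$.

| Metric | Onto the same space | Into a space of any dimension | From any convex class into a space of any dimension |
|---|---|---|---|
| $\rho_r$, $r\ge1$ not an even integer | yes | yes | yes |
| $\rho_r$, $r=4,6,\dots$ | yes | yes | no |
| $d_r$, $1\le r\le\infty$ | yes | no | no |
| $\rho_2$ | no | no | no |

For $\rho_r$ and $d_\infty$ we do not compute the isometries first. We show instead that the depth can be recovered from the metric. For $p\ge2$ we then find every bijection preserving the depth, and the isometry groups of $\rho_r$ ($r\neq2$) and $d_\infty$ follow.

The closest earlier results come from metric geometry. Schneider [21] and Gruber and Lettl [12] described the Hausdorff isometries of the space of convex bodies. For $p=1$, the endpoints of the levels of a fuzzy set form a quantile function, which identifies $(\mathcal F_c(\mathbb R),\rho_r)$ with a dense part of the Wasserstein space $W_r(\mathbb R)$. The isometries of that space were found by Kloeckner [14] for $r=2$ and by Gehér, Titkos and Virosztek [6] for $r\ne2$. The latter paper also describes the isometric self-embeddings for $r\neq1,2$. In particular, the affirmative $\rho_r$ entries of the first column follow from [6] when $p=1$. Our use of Lamperti's theorem parallels theirs, and Example 3.6 is modelled on Kloeckner's isometries about the centre of mass.

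Halfspace depths defined directly from a metric [3, 4, 17] are invariant under surjective isometries by construction. Here, in contrast, one depth defined without a metric is tested against many metrics.

Section 2 gives the background. Section 3 contains the main theorem and the examples showing that it is sharp. Section 4 deals with the groups. The proofs are collected in Section 5, and Section 6 has some final remarks.

## 2. Preliminaries and notation

### 2.1. Fuzzy sets and their metrics

Let $\mathcal F_c(\mathbb R^p)$ be the class of functions $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $0<\alpha\le1$, and $A_0=\overline{\{A>0\}}$ are non-empty, compact and convex. The maps $\alpha\mapsto A_\alpha$ are exactly the decreasing families of such sets that are left-continuous on $(0,1]$ and right-continuous at $0$ in the Hausdorff metric $d_H$; see [5].

Write $h_K(u)=\max_{x\in K}\langle u,x\rangle$ and $s_A(u,\alpha)=h_{A_\alpha}(u)$. The domain $Z_p=\mathbb S^{p-1}\times[0,1]$ of $s_A$ carries the product $\mu_p$ of the uniform probabilities. The metrics we consider are
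$$\rho_r(A,B)=\|s_A-s_B\|_{L^r(\mu_p)},\qquad d_r(A,B)=\|\delta_{AB}\|_{L^r[0,1]},\qquad d_\infty(A,B)=\sup_\alpha\delta_{AB}(\alpha),$$
where $1\le r<\infty$ and $\delta_{AB}(\alpha)=d_H(A_\alpha,B_\alpha)=\max_u|s_A(u,\alpha)-s_B(u,\alpha)|$. An *isometry* is a distance-preserving map, not necessarily surjective.

The continuity properties of the levels have the following consequence.

**(R)** If $z\in Z_p$ and $N\subset Z_p$ is null, there are $z_k\notin N$ such that $s_A(z_k)\to s_A(z)$ for all $A$.

Indeed, it suffices to approach $z=(u,\alpha)$ through smaller levels if $\alpha>0$, and in any way if $\alpha=0$.

Sums, scalar multiples and affine images of fuzzy sets are taken levelwise. The map $A\mapsto s_A$ is additive and positively homogeneous. A class of fuzzy sets is *convex* if it is closed under convex combinations. Triangular and trapezoidal fuzzy numbers are examples.

We write $A\subset B$ if $s_A\le s_B$, and $A\vee B$ for the fuzzy set with support function $\max(s_A,s_B)$. The indicator of $K$ is $I_K$, and $I_x=I_{\{x\}}$ is called a *crisp point*. For $0<a\le1$, let $E(x,y,a)$ be the fuzzy set whose levels are the segment $[x,y]$ for $\alpha\le a$ and $\{x\}$ for $\alpha>a$. The closed unit ball of $\mathbb R^p$ is $\mathbb B^p$.

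### 2.2. The Tukey depth

A *fuzzy random variable* is a map $\mathcal X$ from a probability space to $\mathcal F_c(\mathbb R^p)$ whose levels are random compact sets. Equivalently, each $s_{\mathcal X}(z)$ is a random variable. This is also equivalent to Borel measurability for any $\rho_r$ [15]. The Tukey depth of [7] is
$$D_{FT}(A;\mathcal X)=\inf_{z\in Z_p}\min\{P(s_{\mathcal X}(z)\le s_A(z)),\ P(s_{\mathcal X}(z)\ge s_A(z))\}.$$

A function $D$ is a *geometric depth* for a metric $d$ if it has the following properties, where $A^*$ is any maximizer of $D(\cdot;\mathcal X)$.

- **P1.** $D(MA+B;M\mathcal X+B)=D(A;\mathcal X)$ for non-singular matrices $M$ and fuzzy sets $B$.
- **P2.** If every $s_{\mathcal X}(z)$ is symmetrically distributed about $s_A(z)$, then $A$ maximizes $D(\cdot;\mathcal X)$.
- **P3b.** $D(B;\mathcal X)\ge D(C;\mathcal X)$ whenever $d(A^*,C)=d(A^*,B)+d(B,C)$.
- **P4b.** $D(A_n;\mathcal X)\to0$ whenever $d(A_n,A^*)\to\infty$.

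**Theorem 2.1** ([7, Theorem 6.6]). *$D_{FT}$ is a geometric depth for $\rho_r$, $1<r<\infty$.*

Let $\mathcal I(A,C)=\{B:\min(s_A,s_C)\le s_B\le\max(s_A,s_C)\}$, and let $\mathcal X_{A,C}$ choose between $A$ and $C$ with equal probabilities. By (R) and the definition of the depth,
$$B\in\mathcal I(A,C)\iff\rho_1(A,C)=\rho_1(A,B)+\rho_1(B,C)\iff D_{FT}(B;\mathcal X_{A,C})>0.\tag{1}$$

### 2.3. Two results about $L^r$ spaces

**Theorem 2.2** (Aleksandrov for $r=1$; Kanter [13], Neyman [19]). *Let $r\ge1$ not be an even integer. Suppose that two finite Borel measures on $\mathbb S^{n-1}$ give the same integral to $\theta\mapsto|\langle v,\theta\rangle|^r$ for every $v\in\mathbb R^n$. Then they give the same integral to every even non-negative Borel function.*

**Theorem 2.3** (Lamperti [16]). *Let $1\le r<\infty$, $r\ne2$, and let $L$ be a linear isometry from one $L^r$ space into another. If $fg=0$ a.e., then $(Lf)(Lg)=0$ a.e.*

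## 3. Isometry invariance of the Tukey depth

**Definition 3.1.** Let $\mathcal J\subset\mathcal F_c(\mathbb R^p)$. A map $T:\mathcal J\to\mathcal F_c(\mathbb R^q)$ *preserves depth* if, for every $\mathcal J$-valued fuzzy random variable $\mathcal X$, the map $T\mathcal X$ is a fuzzy random variable and
$$D_{FT}(TA;T\mathcal X)=D_{FT}(A;\mathcal X)\qquad\text{for all }A\in\mathcal J.$$

For a fixed $p$ and one of the metrics above, consider three properties, in increasing order of strength.

- **Q1.** Every isometry of $\mathcal F_c(\mathbb R^p)$ onto itself preserves depth.
- **Q2.** For every $q$, every isometry $\mathcal F_c(\mathbb R^p)\to\mathcal F_c(\mathbb R^q)$ preserves depth.
- **Q3.** For every $q$ and every convex $\mathcal J\subset\mathcal F_c(\mathbb R^p)$, every isometry $\mathcal J\to\mathcal F_c(\mathbb R^q)$ preserves depth.

**Theorem 3.2.** *Let $p\ge1$. The function $D_{FT}$ is a geometric depth for every $\rho_r$, $1\le r<\infty$. Moreover:*

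*(a) For $\rho_r$ with $r$ not an even integer, Q3 holds.*

*(b) For $\rho_r$ with $r\in\{4,6,\dots\}$, Q2 holds and Q3 fails.*

*(c) For $d_r$ with $1\le r\le\infty$, Q1 holds and Q2 fails.*

*(d) For $\rho_2$, Q1 fails.*

The maps in (a) need not be affine. For instance, $I_x\mapsto I_{[2\min(x,0),\,2\max(x,0)]}$ is a $\rho_1$-isometry on the crisp points of $\mathbb R$.

The positive statements rest on three propositions. For $a\in\mathbb R^n$, let $\Psi(a)$ be the distance from $0$ to $[\min_i a_i,\max_i a_i]$. The function $\Psi$ is Lipschitz, and $\Psi(ta)=|t|\Psi(a)$ for all real $t$. Set
$$G_r(A;B_1,\dots,B_n)=\int\Psi(s_{B_1}-s_A,\dots,s_{B_n}-s_A)^r\,d\mu_p.$$

**Proposition 3.3.** *Let $1\le r<\infty$, and let $\mathcal X_1,\mathcal X_2,\dots$ be independent copies of a fuzzy random variable $\mathcal X$. For every $A$,*
$$1-D_{FT}(A;\mathcal X)=\sup_{k\in\mathbb N}\lim_{n\to\infty}\Big(\mathbb E\big[G_r(A;\mathcal X_1,\dots,\mathcal X_n)\,\mathbf 1\{\max_{i\le n}\rho_r(\mathcal X_i,A)\le k\}\big]\Big)^{1/n}.$$

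**Proposition 3.4.** *For every fuzzy random variable $\mathcal X$ and every $A$,*
$$D_{FT}(A;\mathcal X)=\inf_{W\in\mathcal F_c(\mathbb R^p)}P\big(d_\infty(\mathcal X,W)\ge d_\infty(A,W)\big).$$

This formula is in the spirit of Carrizosa's metric description of the Euclidean halfspace depth [3].

**Proposition 3.5.** *Let $p\ge1$ and $1\le r<\infty$. The surjective isometries of $(\mathcal F_c(\mathbb R^p),d_r)$ are the maps $A\mapsto MA+I_b$ with $M$ orthogonal and $b\in\mathbb R^p$.*

The negative statements follow from the next examples, in which $e$ is a unit vector.

**Example 3.6** (Q1 fails for $\rho_2$). Let $c(A)=p\int u\,s_A(u,\alpha)\,d\mu_p$ be the average Steiner point of the levels of $A$, and put $TA=A+I_{-2c(A)}$. The function $\langle c(A),u\rangle$ is the orthogonal projection of $s_A$ onto the linear functions of $u$. Thus $T$ acts on support functions as an orthogonal reflection, and it is a bijective $\rho_2$-isometry.

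Let $\mathcal X$ take the values $I_0$ and $I_{\mathbb B^p}$ with equal probabilities, so that $T\mathcal X=\mathcal X$. Let $A$ have levels $\mathbb B^p$ for $\alpha\le1/2$ and $[0,e]$ for $\alpha>1/2$. Then $A$ has the maximal depth $1/2$. However, $c(A)=e/4$, so $s_{TA}(-e,0)=3/2$ and $TA$ has depth $0$.

**Example 3.7** (Q3 fails for $\rho_r$ with $r$ even). Put $\theta_j=(\cos(\pi j/r),\sin(\pi j/r))$ for $j=1,\dots,r$. For $x\in\mathbb B^2$, let $A^x$ have the level
$$\big(2(r-j)+1+\langle x,\theta_j\rangle\big)\,\mathbb B^p\qquad\text{for }\alpha\in((j-1)/r,\,j/r].$$
These fuzzy sets form a convex class. The sum $\sum_j\cos^r(t-\pi j/r)$ does not depend on $t$, because $\sum_j\exp(2\pi ikj/r)=0$ for $0<|k|\le r/2$. Hence $\rho_r(A^x,A^y)$ is a constant multiple of $|x-y|$, and each rotation $R$ of the plane defines an isometry $A^x\mapsto A^{Rx}$.

Now $A^y\in\mathcal I(A^{-x},A^x)$ if and only if $|\langle y,\theta_j\rangle|\le|\langle x,\theta_j\rangle|$ for all $j$. This holds if $x$ is orthogonal to no $\theta_j$ and $y\ne0$ is small and orthogonal to $x$. It fails for $Rx,Ry$ when $Rx\perp\theta_1$. By (1), depth is not preserved.

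**Example 3.8** (Q2 fails for $d_r$). Regard $\mathbb R^p$ as $\mathbb R^p\times\{0\}\subset\mathbb R^{p+1}$. For compact convex $K\subset\mathbb R^p$, put
$$\psi(K)=\min\{1,\max_{x\in K}|x|\},\qquad\Phi K=K+\psi(K)\mathbb B^{p+1}+(1-\psi(K))\mathbb B^p.$$
At a unit vector $(u,t)$, the support function of $\Phi K$ equals $h_K(u)+|u|+\psi(K)(1-|u|)$. Since $\psi$ is increasing and $1$-Lipschitz, $\Phi$ preserves inclusion and does not increase $d_H$. Taking $t=0$ shows that it preserves $d_H$. Applied levelwise, it therefore gives an isometry $T$ for every $d_r$, $1\le r\le\infty$.

We have $I_0\in\mathcal I(I_{-e},I_e)$. In the direction $(0,1)$, however, the support function of $TI_0$ is $0$, while those of $TI_{\pm e}$ are $1$. By (1), depth is not preserved.

## 4. The invariance group and the isometry groups

The next result shows how far P1 can be extended among bijections. No continuity is assumed.

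**Theorem 4.1.** *Let $p\ge2$, and let $T$ be a bijection of $\mathcal F_c(\mathbb R^p)$. The following are equivalent.*

*(i) $T$ preserves depth.*

*(ii) $B\in\mathcal I(A,C)$ implies $TB\in\mathcal I(TA,TC)$.*

*(iii) $TA=\varphi\circ A\circ g^{-1}$ for an invertible affine map $g$ of $\mathbb R^p$ and an increasing homeomorphism $\varphi$ of $[0,1]$.*

The restriction on $p$ is necessary, since for $p=1$ every homeomorphism $g$ of $\mathbb R$ gives a depth-preserving bijection.

**Corollary 4.2.** *Let $p\ge2$.*

*(a) For $1\le r<\infty$, $r\ne2$, the surjective isometries of $(\mathcal F_c(\mathbb R^p),\rho_r)$ are the maps $A\mapsto MA+I_b$ with $M$ orthogonal and $b\in\mathbb R^p$.*

*(b) The surjective isometries of $(\mathcal F_c(\mathbb R^p),d_\infty)$ are the maps $A\mapsto\varphi\circ(MA+I_b)$, with $M,b$ as in (a) and $\varphi$ an increasing homeomorphism of $[0,1]$.*

## 5. Proofs

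**Proof of Proposition 3.3.** Give $Z_p\times(\mathbb R\setminus\{0\})$ the measure $dm=r|t|^{r-1}\,d\mu_p(z)\,dt$. For $w=(z,t)$, let
$$S_w=\{B:(s_B(z)-s_A(z))/t>1\}.$$
Integration in $t$ gives $G_r(A;B_1,\dots,B_n)=m\{w:B_1,\dots,B_n\in S_w\}$. By Tonelli's theorem, the expectation in the statement is $\int\pi_k^n\,dm$, where
$$\pi_k(w)=P(\mathcal X\in S_w,\ \rho_r(\mathcal X,A)\le k).$$
The case $n=1$ gives $\int\pi_k\,dm\le k^r$. As $\pi_k$ is also bounded, the limit in $n$ exists and equals $\operatorname{ess\,sup}\pi_k$. The right-hand side of the formula is therefore
$$c=\operatorname*{ess\,sup}_wP(\mathcal X\in S_w).$$

Clearly $c\le1-D_{FT}(A;\mathcal X)$. Conversely, for almost every $z$ we have $P(\mathcal X\in S_{(z,t)})\le c$ for almost every $t$. Letting $t\to0$ from each side gives
$$P(s_{\mathcal X}(z)>s_A(z))\le c,\qquad P(s_{\mathcal X}(z)<s_A(z))\le c.$$
By (R) and Fatou's lemma, these inequalities extend to every $z$. (A similar use of Fatou's lemma appears in [11].) Hence $1-D_{FT}(A;\mathcal X)\le c$. ∎

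We will use three elementary estimates. For a unit vector $u$, as $k\to\infty$, uniformly over compact convex subsets $K$ of a fixed ball,
$$\begin{aligned}d_H(K,\{-ku\})&=k+h_K(u)+o(1),\\ d_H(K,[0,ku])&=k-h_K(u)+o(1),\\ d_H(K,[-ku,2ku])&=2k-h_K(u)+o(1).\end{aligned}\tag{2}$$
They follow from $|ku-x|=k-\langle u,x\rangle+O(1/k)$ and the fact that the distance to $K$, being convex, attains its maximum over a segment at an endpoint.

**Proof of Proposition 3.4.** Fix $W$ and $\varepsilon>0$, and choose $z$ with $|s_A(z)-s_W(z)|\ge d_\infty(A,W)-\varepsilon$. One of the events $s_{\mathcal X}(z)\ge s_A(z)$ and $s_{\mathcal X}(z)\le s_A(z)$ implies $d_\infty(\mathcal X,W)\ge d_\infty(A,W)-\varepsilon$. Here $d_\infty(\mathcal X,W)$ is measurable, being a supremum over countably many $z$. Letting $\varepsilon\downarrow0$ shows that the infimum is at least $D_{FT}(A;\mathcal X)$.

For the converse, let $0<a<1$ and write $s_B(u,a+)=\lim_{\alpha\downarrow a}s_B(u,\alpha)$. By (2) and the nesting of the levels, every $B$ satisfies
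$$\begin{aligned}d_\infty(B,E(0,ku,a))-k&\to-s_B(u,a),\\ d_\infty(B,E(-ku,0,a))-k&\to\max\{-s_B(-u,a),\,s_B(u,a+)\}=s_B(u,a+).\end{aligned}\tag{3}$$
Let $c=\sup_WP(d_\infty(\mathcal X,W)<d_\infty(A,W))$. Fatou's lemma gives
$$P(s_{\mathcal X}(u,a)>s_A(u,a))\le c,\qquad P(s_{\mathcal X}(u,a+)<s_A(u,a+))\le c.$$
Both $s_B(u,a)$ and $s_B(u,a+)$ tend to $s_B(u,\alpha)$ when $a\uparrow\alpha>0$ or $a\downarrow\alpha=0$. A second application of Fatou's lemma yields $1-D_{FT}(A;\mathcal X)\le c$. ∎

**Proof of Proposition 3.5.** The maps in the statement are clearly surjective isometries. Let $T$ be any surjective isometry.

*Step I. A fuzzy set $A$ is a crisp point if and only if, for every $B\ne A$, the set*
$$S(A,B)=\{C:d_r(A,C)=d_r(A,B)+d_r(B,C)\}$$
*is unbounded.*

If $A=I_x$, this set contains the dilation of $B$ about $x$ by every factor $\lambda\ge1$, so it is unbounded.

Suppose that $A$ is not a crisp point. After rescaling, there are $a\in(0,1)$ and $x,y\in A_a$ with $|x-y|=1$ and $\operatorname{diam}A_0\le1.1$. Put $e=y-x$ and $x'=0.9x+0.1y$, and define
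$$B_\alpha=0.9A_\alpha+0.1y\quad(\alpha\le a/2),\qquad B_\alpha=\{x'\}\quad(\alpha>a/2).$$
For $\alpha\le a$, the function $s_A(\cdot,\alpha)-s_B(\cdot,\alpha)$ is non-negative and has a positive maximum. Let $u$ be a maximizer.

- If $\alpha\le a/2$, then $u$ points from $y$ to a point $v\in A_\alpha$ farthest from $y$. Since $2\langle v-y,-e\rangle=|v-y|^2+1-|v-x|^2\ge0.79$ and $|v-y|\le1.1$, we get $\langle u,e\rangle<-1/3$.
- If $a/2<\alpha\le a$, then $u$ points from $x'$ to a point $v\in A_\alpha$ farthest from $x'$. Since $2\langle v-x',y-x'\rangle\ge0.81+0.81-1.21>0$, we get $\langle u,e\rangle>0$.

Let $C\in S(A,B)$. As $r<\infty$, we have $\delta_{AC}=\delta_{AB}+\delta_{BC}$ a.e. For such an $\alpha\le a$, choose $u_\alpha$ maximizing $|s_A-s_C|(\cdot,\alpha)$. Equality in the triangle inequality forces $u_\alpha$ to maximize $(s_A-s_B)(\cdot,\alpha)$, and also forces $(s_B-s_C)(u_\alpha,\alpha)=\delta_{BC}(\alpha)$.

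Take $R$ with $B_0\subset A_0\subset R\,\mathbb B^p$, and take $c\in C_1$. Since $\delta_{BC}(\alpha)\ge|c|-R$,
$$\langle c,u_\alpha\rangle\le R-\delta_{BC}(\alpha)\le2R-|c|.\tag{4}$$
Apply this at two levels $\alpha\le a/2<\beta\le a$. We have $|u_\alpha-u_\beta|\ge1/3$, so $|u_\alpha+u_\beta|\le\kappa:=\sqrt{35}/3<2$. Adding the two inequalities gives $|c|\le4R/(2-\kappa)$.

By (4), $\delta_{BC}(\alpha)\le R+|c|$ for almost every $\alpha\le a$. Letting $\alpha\downarrow0$ shows that $C_0$ lies in a ball independent of $C$. So $S(A,B)$ is bounded.

*Step II. Normalization.* By Step I, $T$ permutes the crisp points, on which $d_r$ is the Euclidean distance. After composing with a rigid motion, we may assume that $T$ fixes them all. We must show that $T$ is the identity.

By (2), $d_r(B,I_{-ku})-k\to\int_0^1s_B(u,\alpha)\,d\alpha$. Hence
$$\int_0^1s_{TB}(u,\alpha)\,d\alpha=\int_0^1s_B(u,\alpha)\,d\alpha\qquad\text{for all }B,u.\tag{5}$$
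Similarly, for $0<a<1$ and $\gamma=(2^ra+1-a)^{1/r}$,
$$d_r(B,E(-ku,2ku,a))-k\gamma\to\gamma^{1-r}\Big(\int_a^1s_B(u,\alpha)\,d\alpha-2^{r-1}\int_0^as_B(u,\alpha)\,d\alpha\Big).$$
So if $T$ fixes $E(x,y,a)$ for all $x,y$, then by (5) it preserves $\int_0^as_B(u,\alpha)\,d\alpha$. Differentiating from the left in $a$, we obtain for every $b\le1$:
$$\text{if }T\text{ fixes all }E(x,y,a)\text{ with }a<b,\text{ then }(TB)_\alpha=B_\alpha\text{ for all }B\text{ and }\alpha<b.\tag{6}$$

*Step III. The sets $E(x,y,a)$ are fixed.* Let $x\ne y$, $0<a<1$ and $B=TE(x,y,a)$. Conjugating $T$ by a similarity, we may assume that $x=-e$ and $y=e$ for a unit vector $e$. Applying (5) to $\pm v$, for each unit $v\perp e$, shows that $B_0$ has width zero in the direction $v$, and then that $B_0\subset\mathbb Re$.

Identify this line with $\mathbb R$ and write $B_\alpha=[m_\alpha-w_\alpha,m_\alpha+w_\alpha]$. By (5), $\int w=a$ and $\int(w-m)=1$. Distances to crisp points give
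$$\int_0^1(|t-m_\alpha|+w_\alpha)^r\,d\alpha=a(|t|+1)^r+(1-a)|t+1|^r,\qquad t\in\mathbb R.\tag{7}$$
The derivative of the left-hand side jumps at $t$ by $2r\int_{\{m=t\}}w^{r-1}$, with the convention $0^0=1$.

Suppose that $r>1$. Taking $t=0$ in (7),
$$1=\big\||m|+w\big\|_r\ge\int(|m|+w)\ge\int(w-m)=1.$$
Hence $|m|+w=w-m=1$ a.e. Comparing the jumps at $0$ shows that $\{m=0\}$ has measure $a$. On this set $w=1$ a.e., so $\int w=a$ forces $w=0$ and $m=-1$ a.e. outside it. As the levels are nested, $B=E(x,y,a)$.

Suppose that $r=1$. Comparing jumps, the sets $N_0=\{m=0\}$ and $N_1=\{m=-1\}$ have measures $a$ and $1-a$. If two nested intervals have midpoints at distance $1$, the larger has radius at least $1$. Therefore $w\ge1$ throughout $N_0$ or throughout $N_1$.

In the first case, $\int w=a$ gives $B=E(x,y,a)$ as before. The second case implies $a\ge1-a$. Thus $T$ fixes all $E(x,y,a)$ with $a<1/2$. For general $a$, (6) now gives $B_0=[-1,1]$. Then $w=0$ on $N_1$, which excludes the second case.

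For every $r$, (6) with $b=1$ and left-continuity at $1$ show that $T$ is the identity. ∎

The case $\rho_1$ of Theorem 3.2 needs a lemma, because the isometries need not be affine. Its proof uses the Crofton representation of a metric by a measure on hyperplanes, familiar from Hilbert's fourth problem; see [1]. Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_n\}$, where $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$.

**Lemma 5.1.** *Let $N$ be a seminorm on $\mathbb R^n$, and let $(C^x)_{x\in\Delta}$ be a family in $\mathcal F_c(\mathbb R^q)$ with $\rho_1(C^x,C^y)=N(x-y)$. Then $G_1(C^0;C^{e_1},\dots,C^{e_n})$ depends only on $N$.*

**Proof.** Give $Z_q\times\mathbb R$ the product $m$ of $\mu_q$ and Lebesgue measure. For $w=(z,t)$, put $\chi_w(x)=\mathbf 1\{s_{C^x}(z)>t\}$. Then
$$\int|\chi_w(x)-\chi_w(y)|\,dm(w)=N(x-y),\tag{8}$$
$$G_1(C^{x_0};C^{x_1},\dots,C^{x_n})=m\{w:\chi_w(x_i)\ne\chi_w(x_0)\text{ for }i=1,\dots,n\}.\tag{9}$$
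By (8), the quantity (9) is continuous in $x_0,\dots,x_n$. It suffices to show that $N$ determines it when these points lie in the interior $U$ of $\Delta$.

*Step I. A measure on hyperplanes.* If $y\in[x,x']$, then $C^y\in\mathcal I(C^x,C^{x'})$ by (1). Hence $\{\chi_w=0\}$ and $\{\chi_w=1\}$ are both convex.

Let $W$ be the set of those $w$ for which $\chi_w$ is not constant on $U$. For $w\in W$, the separation theorem gives a unique hyperplane $H_w$ meeting $U$ such that, within $U$, $\chi_w$ equals $0$ on one open side and $1$ on the other. The values of $\chi_w$ at the rational points of $U$ decide whether $w\in W$. They also determine $H_w$ continuously, since a limit of separating hyperplanes is separating. So $W$ and $w\mapsto H_w$ are measurable.

Let $\eta$ be the image of $m|_W$ under this map. If $\chi_w$ is constant on the vertices of $\Delta$, it is constant on $\Delta$. Thus $\eta$ has total mass at most $\sum_iN(e_i)$.

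A hyperplane through $x\in U$ strictly separates $x-\varepsilon e_i$ from $x+\varepsilon e_i$ for some $i$. By (8), $\eta\{H:x\in H\}\le2\varepsilon\sum_iN(e_i)$ for all small $\varepsilon$, so this measure is zero. Consequently,
$$\eta\{H:H\cap[x,y]\ne\emptyset\}=N(x-y),\qquad x,y\in U.\tag{10}$$
Also, (9) is the $\eta$-measure of the hyperplanes strictly separating $x_0$ from all of $x_1,\dots,x_n$. It remains to show that $N$ determines $\eta$.

*Step II. Uniqueness.* Let $\pm\theta_H$ be the unit normals of $H$, and let $\lambda_H$ be its $(n-1)$-dimensional Lebesgue measure. Fix a unit vector $v$ and a Borel set $F\subset U$.

Let $\ell$ be a line parallel to $v$ that meets $U$. The hyperplanes containing $\ell$ are $\eta$-null. By (10), the measure induced on $\ell\cap U$ by the intersection point with $H$ is $N(v)$ times length. Evaluate this measure on $F\cap\ell$ and integrate over all such lines. Projection from $H$ onto $v^\perp$ multiplies volume by $|\langle v,\theta_H\rangle|$, so Tonelli's theorem gives
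$$\int|\langle v,\theta_H\rangle|\,\lambda_H(F\cap H)\,d\eta(H)=N(v)\operatorname{vol}(F).$$

Let $\Lambda$ be the image of $d\lambda_H(x)\,d\eta(H)$, restricted to $x\in U$, under $(x,H)\mapsto(x,\{\pm\theta_H\})$. By Theorem 2.2 with $r=1$, the seminorm $N$ determines the finite measure $\Lambda$ on product sets, and hence everywhere. The pair $(x,\{\pm\theta_H\})$ determines $H$, and for each Borel set $\mathcal E$ of hyperplanes,
$$\eta(\mathcal E)=\int\frac{\mathbf 1_{\mathcal E}(H)}{\lambda_H(H\cap U)}\,d\Lambda.$$
So $N$ determines $\eta$. ∎

**Proof of Theorem 3.2.** The negative statements are Examples 3.6–3.8.

*Geometric depth.* By Theorem 2.1, only P3b and P4b for $\rho_1$ remain. If $B\in\mathcal I(A,C)$, then $P(s_{\mathcal X}(z)\le s_B(z))$ is at least the smaller of the corresponding probabilities for $A$ and $C$. The same holds for the reverse inequality. Hence
$$D_{FT}(B;\mathcal X)\ge\min\{D_{FT}(A;\mathcal X),D_{FT}(C;\mathcal X)\},$$
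and P3b follows from (1). Property P4b follows from Proposition 3.4 with $W=A^*$, since $\rho_1\le d_\infty$.

*Proof of (a).* Let $T:\mathcal J\to\mathcal F_c(\mathbb R^q)$ be a $\rho_r$-isometry. It is continuous, so it maps fuzzy random variables to fuzzy random variables. By Proposition 3.3, it suffices to prove that
$$G_r(TA;TB_1,\dots,TB_n)=G_r(A;B_1,\dots,B_n)\qquad\text{for all }A,B_1,\dots,B_n\in\mathcal J.\tag{11}$$

Put $f=(s_{B_i}-s_A)_{i\le n}$ and $f'=(s_{TB_i}-s_{TA})_{i\le n}$. For $x\in\Delta$, let
$$B^x=\Big(1-\sum_ix_i\Big)A+\sum_ix_iB_i\in\mathcal J.$$
Then $\rho_r(B^x,B^y)=\|\langle x-y,f\rangle\|_r$. If $r=1$, Lemma 5.1 applied to $(B^x)$ and to $(TB^x)$ gives (11).

If $r>1$, the space $L^r$ is strictly convex. The only point at distances $\lambda d$ and $(1-\lambda)d$ from two points at distance $d$ is therefore their corresponding convex combination. Thus $T$ preserves convex combinations, and $s_{TB^x}=s_{TA}+\langle x,f'\rangle$. Since $\Delta-\Delta$ is a neighbourhood of $0$,
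$$\|\langle v,f\rangle\|_r=\|\langle v,f'\rangle\|_r\qquad\text{for all }v\in\mathbb R^n.$$
Apply Theorem 2.2 to the image of $|f|^r\,d\mu_p$ under $f/|f|$ and the image of $|f'|^r\,d\mu_q$ under $f'/|f'|$, as in the theory of zonoid equivalence [18]. Integrating the even function $\Psi^r$ gives (11).

*Proof of (b).* Now $\mathcal J=\mathcal F_c(\mathbb R^p)$. Again $T$ preserves convex combinations, and it suffices to prove (11). The formula $L(s_A-s_B)=s_{TA}-s_{TB}$ defines a linear isometry on the vector space $V$ of differences of support functions.

The space $V$ is a lattice, because $(s_A-s_B)^+=s_{A\vee B}-s_B$. It contains the functions $1$, $1-\alpha$ and $\langle x,u\rangle$, which separate the points of $Z_p$. By the lattice form of the Stone–Weierstrass theorem, $V\cap C(Z_p)$ is dense in $C(Z_p)$. So $L$ extends to a linear isometry $L^r(\mu_p)\to L^r(\mu_q)$.

Let $f=\sum_jc_j\mathbf 1_{F_j}$ be a finite sum with $c_j\in\mathbb R^n$ and disjoint $F_j$, and apply $L$ coordinatewise. By Theorem 2.3, the functions $L\mathbf 1_{F_j}$ have disjoint supports. Hence
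$$\int\Psi(Lf)^r\,d\mu_q=\sum_j\Psi(c_j)^r\|L\mathbf 1_{F_j}\|_r^r=\int\Psi(f)^r\,d\mu_p.$$
As $\Psi$ is Lipschitz, this identity extends to all $f\in L^r(\mu_p)^n$, which proves (11).

*Proof of (c).* For $r<\infty$, combine Proposition 3.5 with P1.

Let $T$ be a surjective $d_\infty$-isometry. Each $d_\infty(T\mathcal X,W)=d_\infty(\mathcal X,T^{-1}W)$ is measurable. By (3) and one-sided continuity, so is each $s_{T\mathcal X}(z)$. Thus $T\mathcal X$ is a fuzzy random variable, and Proposition 3.4 shows that $T$ preserves depth. ∎

**Proof of Theorem 4.1.** By (1), (i) implies (ii). Under (iii) we have $(TA)_{\varphi(\alpha)}=g(A_\alpha)$, so (i) follows from P1 by relabelling the levels.

Assume (ii). We first show that $T$ is an order isomorphism. We then follow the usual scheme for such maps, passing to extremal elements and to a point map; see, for example, [2].

*Step I. $T$ preserves $\vee$.* Let $U_k=I_{k\mathbb B^p}$. For $j\le k\le l$ we have $U_k\in\mathcal I(U_j,U_l)$. So, for each $z$, the sequence $s_{TU_k}(z)$ is monotone, with a limit $\ell(z)\in[-\infty,\infty]$.

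For large $k$, the set $A\vee B$ belongs to each of $\mathcal I(A,B)$, $\mathcal I(A,U_k)$ and $\mathcal I(B,U_k)$. Hence $s_{T(A\vee B)}$ is the pointwise median of $s_{TA}$, $s_{TB}$ and $s_{TU_k}$. In the limit,
$$s_{T(A\vee B)}=\operatorname{med}(s_{TA},s_{TB},\ell).\tag{12}$$
Since $T$ is onto, $u\mapsto\operatorname{med}(\langle x,u\rangle,\langle y,u\rangle,\ell(u,\alpha))$ is the support function of a compact convex set for all $x,y,\alpha$.

Suppose that $\ell(u_0,\alpha)<t$ for some real $t$. Take $x=tu_0$ and $y=(t+1)u_0$. The median equals $t$ at $u_0$, so by continuity it is less than $\langle y,u\rangle$ near $u_0$. Thus $\ell(u,\alpha)<(t+1)\langle u_0,u\rangle$ near $u_0$.

Next take $x,y=(t+2)u_0\pm v$ with $0\ne v\perp u_0$, which is possible because $p\ge2$. Near $u_0$, the median is now $(t+2)\langle u_0,u\rangle-|\langle v,u\rangle|$. Its homogeneous extension is not convex there, a contradiction.

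Therefore $\ell\equiv+\infty$, and (12) says that $T(A\vee B)=TA\vee TB$. As $T$ is bijective, $A\subset B$ if and only if $TA\subset TB$.

*Step II. Crisp points.* These are the minimal elements for $\subset$, so $TI_x=I_{g(x)}$ for a bijection $g$ of $\mathbb R^p$. Since $I_{[x,y]}=I_x\vee I_y$, we have $v\in[x,y]$ if and only if $g(v)\in[g(x),g(y)]$. So $g$ maps lines onto lines, and it is affine by the fundamental theorem of affine geometry.

Composing $T$ with the map induced by $g^{-1}$, we may assume that $g$ is the identity. Then $T$ fixes every $I_{[x,y]}$, and $(TA)_1=A_1$ for all $A$.

*Step III. Membership grades.* Fix $x\ne y$. The map $T$ permutes $\mathcal L=\{A:I_x\subset A\subset I_{[x,y]}\}$. An element of $\mathcal L$ has levels $[x,x+\lambda(\alpha)(y-x)]$, with $\lambda$ non-increasing and left-continuous.

The sets $E(x,y,a)$ are exactly the elements of $\mathcal L$ that are contained in no $I_{[x,v]}$ with $v\in[x,y)$ and are not the join of two strictly smaller elements of $\mathcal L$. They have these properties, as one sees at level $a$. Conversely, the first property gives $\lambda(0+)=1$. If $0<\lambda(b)<1$ for some $b$, choose $0<b'<b$ with $\lambda(b')<1$. Then $\lambda$ is the maximum of $\lambda\mathbf 1_{[0,b']}$ and $\min(\lambda,\lambda(b'))$, both different from $\lambda$. This contradicts the second property.

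It follows that $TE(x,y,a)=E(x,y,\varphi_{x,y}(a))$ for an increasing bijection $\varphi_{x,y}$ of $(0,1]$. Set $\varphi_{x,y}(0)=0$. When $x\in A_1$, the inequality $A(y)\ge a$ is equivalent to $E(x,y,a)\subset A$. Hence
$$(TA)(y)=\varphi_{x,y}(A(y))\qquad(x\in A_1,\ y\ne x).\tag{13}$$

If $y\notin[x,x']$, applying (13) to $A=E(x,y,a)\vee I_{x'}$ gives $\varphi_{x,y}=\varphi_{x',y}$. Passing through a third point when necessary, we see that $\varphi_{x,y}=\varphi_y$ does not depend on $x$.

Given $y'\ne y$, take $x=2y'-y$ and evaluate $TE(x,y,a)$ at $y'$. By (13), $\varphi_{y'}(a)=\varphi_y(a)$. So all these functions equal a single $\varphi$, and $TA=\varphi\circ A$. ∎

**Proof of Corollary 4.2.** The listed maps are surjective isometries. Conversely, a surjective isometry preserves depth by Theorem 3.2, so it has the form (iii) of Theorem 4.1. On crisp points each metric is a constant multiple of the Euclidean distance, so $g$ is a rigid motion. This proves (b).

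For (a), note that $\rho_r(I_x,E(x,y,a))^r$ is a positive constant times $a|x-y|^r$. Since $TE(x,y,a)=E(g(x),g(y),\varphi(a))$, it follows that $\varphi(a)=a$. ∎

## 6. Concluding remarks

For every $\rho_r$ with $r\ne2$, the Tukey depth satisfies the definition of geometric depth in [7] together with invariance under all isometries of the space, surjective or not. The Hilbertian metric $\rho_2$, preferred on geometric grounds in [7, Section 7], is the only one considered here for which even Q1 fails. For data confined to a convex class, such as trapezoidal fuzzy numbers, the $\rho_r$-distances within that class already determine the depth whenever $r$ is not an even integer.

Some questions about the isometries themselves are not answered here. We have not determined the isometry group of $\rho_2$, or that of $d_\infty$ when $p=1$. Also, Example 3.8 raises the dimension by one, and we do not know whether non-surjective $d_r$-isometries of $\mathcal F_c(\mathbb R^p)$ into itself always preserve depth.

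## References

[1] R. Alexander, Zonoid theory and Hilbert's fourth problem, Geom. Dedicata 28 (1988) 199–211.

[2] S. Artstein-Avidan, D. I. Florentin, V. D. Milman, Order isomorphisms on convex functions in windows, arXiv:1510.03632.

[3] E. Carrizosa, A characterization of halfspace depth, J. Multivariate Anal. 58 (1996) 21–26.

[4] X. Dai, S. Lopez-Pintado, Tukey's depth for object data, J. Amer. Statist. Assoc. 118 (2023); arXiv:2109.00493.

[5] P. Diamond, P. Kloeden, Metric Spaces of Fuzzy Sets: Theory and Applications, World Scientific, 1994.

[6] G. P. Gehér, T. Titkos, D. Virosztek, Isometric study of Wasserstein spaces – the real line, Trans. Amer. Math. Soc. 373 (2020) 5855–5883.

[7] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Statistical depth for fuzzy sets, Fuzzy Sets Syst. 443 (2022) 58–86.

[8] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Properties of statistical depth with respect to compact convex random sets. The Tukey depth, arXiv:2206.14490.

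[9] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Statistical depth and support medians for fuzzy data, arXiv:2310.13478.

[10] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Projection depth and $L^r$-type depths for fuzzy random variables, Fuzzy Sets Syst. 487 (2024) 108991.

[11] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, On the continuity of the Tukey depth function for fuzzy data, arXiv:2609.18322.

[12] P. M. Gruber, G. Lettl, Isometries of the space of convex bodies in Euclidean space, Bull. London Math. Soc. 12 (1980) 455–462.

[13] M. Kanter, The $L^p$ norm of sums of translates of a function, Trans. Amer. Math. Soc. 179 (1973) 35–47.

[14] B. Kloeckner, A geometric study of Wasserstein spaces: Euclidean spaces, Ann. Sc. Norm. Super. Pisa Cl. Sci. 9 (2010) 297–323.

[15] V. Krätschmer, A unified approach to fuzzy random variables, Fuzzy Sets Syst. 123 (2001) 1–9.

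[16] J. Lamperti, On the isometries of certain function-spaces, Pacific J. Math. 8 (1958) 459–466.

[17] G. Louvet, D. Paindaveine, Halfspace depth on metric spaces: axioms and geometry, arXiv:2612.28949.

[18] I. Molchanov, M. Schmutz, K. Stucki, Invariance properties of random vectors and stochastic processes based on the zonoid concept, Bernoulli 20 (2014) 1210–1233.

[19] A. Neyman, Representation of $L_p$-norms and isometric embedding in $L_p$-spaces, Israel J. Math. 48 (1984) 129–138.

[20] A. Nieto-Reyes, H. Battey, A topologically valid definition of depth for functional data, Statist. Sci. 31 (2016) 61–79.

[21] R. Schneider, Isometrien des Raumes der konvexen Körper, Colloq. Math. 33 (1975) 219–224.

[22] J. W. Tukey, Mathematics and the picturing of data, Proc. International Congress of Mathematicians, vol. 2, 1975, 523–531.

[23] Y. Zuo, R. Serfling, General notions of statistical depth function, Ann. Statist. 28 (2000) 461–482.
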